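# Optimal orders of Sobolev gradient iterations for reaction–diffusion problems with locally Hölder continuous nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how fast Sobolev gradient type iterations can converge for $d$-dimensional elliptic problems with a monotone, $\gamma$-Hölder continuous reaction. The cost is the number $n$ of auxiliary linear problems solved. Let $\beta=\frac{d+1}{d}\cdot\frac{1+\gamma}{1-\gamma}$. If the Hölder condition holds for increments up to the size of the solution, then the error $O(n^{-\beta})$ is attainable on every bounded domain. On an explicit box, no iteration built from the source term by linear combinations, the reaction, its resolvents and $n$ solves has a better worst-case order. For globally Hölder reactions this lower bound persists if nonlocal reactions are admitted, or if the reaction is sampled only within a fixed multiple of the amplitude of the solution. Iterations in the span of the plain Sobolev gradients attain the order $\beta-\frac12$ for globally Hölder reactions, and this is optimal if nonlocal reactions are admitted.

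**Keywords.** Sobolev gradients, lower bounds, Hölder continuous reaction, Krylov subspaces

## 1 Introduction

The Sobolev gradient method reduces a nonlinear elliptic problem to a sequence of linear problems with one fixed operator. Karátson [9] extended its convergence theory to

$$-\mathrm{div}\,(k\nabla u)+q(x,u)=g\quad\text{in }\Omega\subset\mathbf R^d,\qquad u_{|\partial\Omega}=0,\tag{1.1}$$

where $q$ is monotone in $u$ but only Hölder continuous, with exponent $0<\gamma<1$. He obtained the bound $O(n^{-\gamma/(1+\gamma)})$ for the least $H_0^1$ error in $n$ steps, and local linear convergence under additional positivity assumptions. We ask how far the general bound can be improved.

Better orders follow from convex optimization. Chen, Kelley and Wang [3, 4] studied strongly convex problems with Hölder gradients, with discretizations of such equations as examples. The accelerated method in [4] has order $\frac{1+3\gamma}{2(1-\gamma)}$, up to a logarithm. This is the classical optimal order for general problems in Hilbert space [12, 13], and it is the best bound that we know to have been given for (1.1) under a Hölder condition alone.

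We show that the limit for (1.1) is higher and depends on the dimension. Put

$$\beta:=\frac{d+1}{d}\cdot\frac{1+\gamma}{1-\gamma}.$$

- If $q$ is Hölder continuous for increments up to the size of the solution, then $n$ linear solves suffice for the error $O(n^{-\beta})$ (Theorem 4.2). On an explicit box this cannot be improved by any iteration of the kind described in Definition 2.1, however its coefficients are chosen (Theorem 5.1).
- For globally Hölder $q$, Theorem 5.1 gives the same lower bound if $q$ is sampled only within a fixed multiple of the amplitude of the solution. It gives the bound $n^{-\beta-1/2}$ for all descent iterations that use no resolvents.
- For globally Hölder reactions, minimizing the energy over the span of all previous Sobolev gradients has order
$$\beta-\frac12=\frac{1+3\gamma}{2(1-\gamma)}+\frac{1+\gamma}{d(1-\gamma)}$$
(Theorem 4.1). No iteration in the span of its gradients is better if nonlocal reactions are admitted (Theorem 5.2).

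For $d=2$ and $\gamma=1/2$, the orders in [9] and [4] are $1/3$ and $5/2$, while $\beta-\frac12=4$ and $\beta=9/2$.

The gain comes from the compactness of $H_0^1\subset L^2$. For linear problems, the benefit of a sparse upper spectrum is classical [1, 8]. Liu et al. [11] quantify it for quadratic functionals, with lower bounds for specially built matrices, and extend their upper bounds to functionals with Lipschitz Hessian. See also [6] for smooth nonquadratic problems. Xin and Deng [16] apply smoothing to structured Hölder problems and bound the number of matrix–vector products from below in terms of the matrix norm. In our setting no Hessian need exist. Moreover, the main lower bound has to be realized within the spectrum of one fixed Laplacian, with pointwise control of the solution.

Several of our tools are borrowed. Lemma 3.1 joins the orthogonality argument for subspace minimization [13] with a determinant estimate of the kind used in [8, 10]. Lemma 3.2 rests on the inexact quadratic bound of [5]. Theorem 4.2 uses smoothing [14] in augmented Lagrangian form [15]. Theorem 5.2 adapts the smoothed maximum function of [7, 13].

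## 2 The problem and the admissible iterations

**Assumptions 2.1.**

(i) $\Omega\subset\mathbf R^d$ is a bounded domain, $d\ge1$, $k\in L^\infty(\Omega)$, $k\ge m>0$, and $g\in L^2(\Omega)$.

(ii) $q:\overline\Omega\times\mathbf R\to\mathbf R$ is continuous, and nondecreasing in its second variable.

(iii) For some $c_q>0$, $0<\gamma<1$ and $0<\rho\le\infty$,
$$|q(x,\xi)-q(x,\xi')|\le c_q|\xi-\xi'|^\gamma\qquad\text{whenever }|\xi-\xi'|\le\rho .$$

(iv) The weak solution satisfies $\|u^*\|_\infty\le\rho$.

The case $\rho=\infty$, in which (iv) is void, is the setting of [9, Theorem 5.1]. Local Hölder conditions also appear in [9, Remark 3.1] and [3].

We equip $H:=H_0^1(\Omega)$ with the inner product $\langle u,v\rangle:=\int_\Omega k\nabla u\cdot\nabla v$ and the norm $\|\cdot\|$. The inner product and norm of $L^2(\Omega)$ are $(\cdot,\cdot)$ and $\|\cdot\|_0$. Define $G:L^2(\Omega)\to H$ by $\langle Gf,v\rangle=(f,v)$ for all $v\in H$. An application of $G$ is called a *solve*. By the minimax principle and comparison with cubes, the Dirichlet eigenvalues of $-\mathrm{div}(k\nabla\cdot)$ satisfy

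$$c_1j^{2/d}\le\mu_j\le c_2j^{2/d}\qquad(j\ge1),\tag{2.1}$$

where $c_1>0$ depends only on $m$ and $\Omega$.

Let $J(u):=\int_\Omega\int_0^{u(x)}q(x,\xi)\,d\xi\,dx$ and $N(u):=q(\cdot,u)$. The energy and its Sobolev gradient are

$$\phi(u)=\tfrac12\|u\|^2+J(u)-(g,u),\qquad F(u)=u+G(N(u)-g).\tag{2.2}$$

Our upper estimates use only the following properties, which also allow nonlocal reactions $N$.

**Assumptions 2.2.** Assumption 2.1 (i) holds, and $J:L^2(\Omega)\to\mathbf R$ is convex and differentiable with $L^2$ gradient $N$. For some $M>0$ and $0<R\le\infty$,

$$\|N(u)-N(v)\|_0\le M\|u-v\|_0^\gamma\qquad\text{whenever }\|u-v\|_0\le R,$$

and the minimizer $u^*$ of $\phi$ satisfies $\|u^*\|_0\le R$.

The minimizer exists and is unique, because $\phi$ is continuous and strongly convex.

**Proposition 2.1** *Assumptions 2.1 imply Assumptions 2.2 with $M=2c_q|\Omega|^{(1-\gamma)/2}$ and $R=\rho|\Omega|^{1/2}$.*

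PROOF. For finite $0<r\le\rho$, divide an increment $h$ into $\lceil|h|/r\rceil$ equal parts. This gives
$$|q(x,\xi+h)-q(x,\xi)|\le c_q(r^\gamma+r^{\gamma-1}|h|).$$
Thus $N$ maps $L^2$ into itself, and $\|N(u)-N(v)\|_0\le c_q(r^\gamma|\Omega|^{1/2}+r^{\gamma-1}\|u-v\|_0)$. The choice $r=|\Omega|^{-1/2}\|u-v\|_0$ yields the Hölder estimate. The other properties follow from (ii) and (iv). ∎

A *gradient span iteration* is any sequence with

$$u_0=0,\qquad u_{j+1}\in\mathrm{span}\{F(u_0),\dots,F(u_j)\}.\tag{2.3}$$

This covers the weighted iteration of [9] started from zero, with any stepsizes, as well as momentum and nonlinear conjugate gradient methods. We also consider a wider class.

**Definition 2.1** A function is *reachable with $n$ solves* if it arises from $g$ by finitely many of the following operations, the last of which is used at most $n$ times:

1. forming linear combinations of functions already constructed;
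2. $v\mapsto N(v)$;
3. $w\mapsto v:=(I+\tau N)^{-1}w$, where $\tau>0$;
4. $f\mapsto Gf$.

The functions $v$ in operations 2 and 3 are the *sampling points* of the construction.

The coefficients and the numbers $\tau$ may depend on the problem in any way. In particular, line searches and minimizations over the constructed subspace are free. For $N(u)=q(\cdot,u)$, the resolvent in operation 3 amounts to a scalar equation at each point.

## 3 Subspace minimization in Hilbert space

Let $\Phi:H\to\mathbf R$ be differentiable, with $\Phi-\frac12\|\cdot\|^2$ convex. Its minimizer $y^*$ satisfies

$$\tfrac12\|y-y^*\|^2\le\Phi(y)-\Phi(y^*)\le\tfrac12\|\Phi'(y)\|^2\qquad(y\in H).\tag{3.1}$$

Let $W_0\subset H$ be a finite dimensional subspace, possibly $\{0\}$, and let $y_0$ minimize $\Phi$ on $y_0+W_0$. The *full memory iteration* is

$$W_{j+1}:=W_j+\mathrm{span}\{\Phi'(y_j)\},\qquad y_{j+1}:=\arg\min_{y_0+W_{j+1}}\Phi .\tag{3.2}$$

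We write $\|h\|_\lambda^2:=\|h\|^2+\lambda\|h\|_0^2$ for $\lambda>0$.

**Lemma 3.1** *Suppose that, for some $\lambda>0$ and $\eta\ge0$,*

$$\Phi(u+h)\le\Phi(u)+\langle\Phi'(u),h\rangle+\tfrac12\|h\|_\lambda^2+\eta\qquad(u,h\in H).\tag{3.3}$$

*Then the numbers $E_j:=\Phi(y_j)-\Phi(y^*)$ satisfy*

$$E_\ell\le 2e\Big(\frac1{\ell^2}+\frac{\lambda}{c_1\ell^{2+2/d}}\Big)^{1/2}(E_0+\ell\eta)\qquad(\ell\ge1).\tag{3.4}$$

PROOF. We may assume that $f_j:=\Phi'(y_j)\ne0$ for $0\le j<\ell$, since otherwise $E_\ell=0$. As $f_j\perp W_j$, the vectors $b_j:=f_j/\|f_j\|$ are orthonormal in $H$. Orthogonalize them, without normalization, in the inner product belonging to $\|\cdot\|_\lambda$. This produces vectors $h_j\in b_j+\mathrm{span}\{b_i:i<j\}$. Put $L_j:=\|h_j\|_\lambda^2$.

The product of the $L_j$ is the Gram determinant $\det(I+\lambda\Gamma)$, where $\Gamma_{ij}=(b_i,b_j)=\langle Gb_i,b_j\rangle$. By the minimax principle, the $i$th largest eigenvalue of $\Gamma$ is at most $1/\mu_i$. With $\Theta:=1+\lambda/(c_1\ell^{2/d})$, estimate (2.1) gives

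$$\prod_{j<\ell}L_j\le\prod_{i=1}^{\ell}\Big(\frac\ell i\Big)^{2/d}\Theta=\Big(\frac{\ell^\ell}{\ell!}\Big)^{2/d}\Theta^\ell\le(e^2\Theta)^\ell .$$

By the inequality of arithmetic and geometric means,

$$\sum_{j<\ell}L_j^{-1/2}\ge\frac{\ell}{e\sqrt\Theta}.\tag{3.5}$$

The point $y_j-\|f_j\|L_j^{-1}h_j$ lies in $y_0+W_{j+1}$, and $\langle f_j,h_j\rangle=\|f_j\|$. Hence (3.3) gives $E_{j+1}\le E_j-\|f_j\|^2/(2L_j)+\eta$, and so

$$\sum_{j<\ell}\|f_j\|^2/L_j\le2(E_0+\ell\eta).$$

Next, convexity and $y_j-y_0\in W_j$ imply

$$E_\ell\le E_j\le\langle f_j,y_j-y^*\rangle=\|f_j\|\,\langle b_j,y_0-y^*\rangle .$$

Multiply by $L_j^{-1/2}$ and sum over $j<\ell$. The inequalities of Cauchy–Schwarz and Bessel, together with (3.1), yield

$$E_\ell\sum_{j<\ell}L_j^{-1/2}\le\sqrt{2(E_0+\ell\eta)}\;\|y_0-y^*\|\le2(E_0+\ell\eta).$$

Now (3.5) gives (3.4). ∎

To apply this to Hölder reactions, put

$$p^*:=N(u^*),\qquad B(v):=J(v)-J(u^*)-(p^*,v-u^*)\ge0,$$

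and, for $\Lambda>0$,

$$r(\Lambda):=(2M/\Lambda)^{1/(1-\gamma)},\qquad\eta(\Lambda):=\tfrac M2\,r(\Lambda)^{1+\gamma}.$$

**Lemma 3.2** *Let Assumptions 2.2 hold. If $r(\Lambda)\le R$, then for all $v,h\in L^2(\Omega)$,*

$$J(v+h)\le J(v)+(N(v),h)+\tfrac\Lambda2\|h\|_0^2+\eta(\Lambda),\tag{3.6}$$

$$\|N(v)-p^*\|_0^2\le2\Lambda\big(B(v)+\eta(\Lambda)\big).\tag{3.7}$$

*If $r(\Lambda)>R$, then $\|N(0)-p^*\|_0^2\le2\Lambda\eta(\Lambda)$.*

PROOF. Write $r=r(\Lambda)$, so that $\Lambda=2Mr^{\gamma-1}$. If $r\le R$, subdivision of the segment gives
$$\|N(v+th)-N(v)\|_0\le M(r^\gamma+r^{\gamma-1}t\|h\|_0).$$
Integrate over $0\le t\le1$ and use $2r^\gamma\|h\|_0\le r^{1+\gamma}+r^{\gamma-1}\|h\|_0^2$ to obtain (3.6). It follows that
$$0\le B(v+h)\le B(v)+(N(v)-p^*,h)+\tfrac\Lambda2\|h\|_0^2+\eta(\Lambda),$$
and $h=-(N(v)-p^*)/\Lambda$ gives (3.7).

If $r>R$, then $\|u^*\|_0\le R$ gives $\|N(0)-p^*\|_0^2\le M^2r^{2\gamma}=\Lambda\eta(\Lambda)$. ∎

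## 4 Upper estimates

In this section $D:=\|g-N(0)\|_0+M^{1/(1-\gamma)}$, and $C$ denotes constants depending only on $d,\gamma,c_1$. By (3.1) and $\|Gf\|\le\mu_1^{-1/2}\|f\|_0$,

$$\phi(0)-\phi(u^*)\le CD^2.\tag{4.1}$$

For $s=0,1,\dots$ we fix

$$\kappa:=2^{-2\beta-9},\qquad\ell_s:=2^s\lceil8/\kappa\rceil,\qquad\lambda_s:=c_1(\kappa/8)^2\ell_s^{2+2/d}.$$

For $(\ell,\lambda)=(\ell_s,\lambda_s)$, the factor in front of $E_0+\ell\eta$ in (3.4) is at most $2\sqrt2\,e\kappa/8<\kappa$. Further,

$$\lambda_{s+1}\le16\lambda_s,\qquad\eta(t\lambda_{s+1})=2^{-2\beta}\eta(t\lambda_s)\quad(t>0).\tag{4.2}$$

### 4.1 Plain Sobolev gradients

Apply (3.2) to $\Phi=\phi$, starting from zero with $W_0=\{0\}$. The result $(u_n)$ is a gradient span iteration with nonincreasing energy, and it contains no parameters.

**Theorem 4.1** *Under Assumptions 2.2 with $R=\infty$, this iteration satisfies*
$$\|u_n-u^*\|\le CD\,n^{-(\beta-1/2)}\qquad(n\ge1).$$

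PROOF. Let $E_n:=\phi(u_n)-\phi(u^*)$ and $t_s:=\ell_s\eta(\lambda_s)$. By (3.6), condition (3.3) holds with $\lambda_s$ and $\eta(\lambda_s)$ for every $s$. Lemma 3.1, applied to the steps from $\ell_s$ to $2\ell_s$, gives $E_{\ell_{s+1}}\le\kappa(E_{\ell_s}+t_s)$. Since $t_{s+1}=2^{1-2\beta}t_s\ge2\kappa t_s$,

$$E_{\ell_{s+1}}/t_{s+1}\le\tfrac12\big(E_{\ell_s}/t_s+1\big).$$

Hence $E_{\ell_s}\le2^{(1-2\beta)s}\max\{E_0,t_0\}$. By (4.1) and the monotonicity of $E_n$, we get $E_n\le CD^2n^{1-2\beta}$ for all $n\ge1$. Finally, use (3.1). ∎

### 4.2 Sobolev gradients with resolvents

Resolvents allow us to remove the term $\ell\eta$ in (3.4). We construct $w_s\in H$ and $v_s\in L^2(\Omega)$ in stages, starting from $w_0=v_0=0$. At stage $s$, put

$$p_s:=\begin{cases}N(v_s)&\text{if }r(\kappa\lambda_s)\le R,\\ N(0)&\text{otherwise,}\end{cases}$$

$$\mathcal L_s(u,v):=\tfrac12\|u\|^2-(g,u)+J(v)+(p_s,u-v)+\tfrac{\lambda_s}2\|u-v\|_0^2 .$$

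The minimum $\Phi_s(u):=\min_{v\in L^2}\mathcal L_s(u,v)$ is attained at

$$V_s(u):=(I+\lambda_s^{-1}N)^{-1}(u+\lambda_s^{-1}p_s).$$

Up to a constant, $\Phi_s(u)-\frac12\|u\|^2+(g,u)$ is a translate of the Moreau envelope of $J$. It is therefore convex, with the $\lambda_s$-Lipschitz $L^2$ gradient $N(V_s(u))$, see [2, Chapter 12]. Thus

$$\Phi_s'(u)=u+G\big(N(V_s(u))-g\big),$$

and $\Phi_s$ satisfies (3.3) with $\lambda=\lambda_s$ and $\eta=0$.

Let $w_{s+1}$ be the result of $\ell_s$ steps of (3.2) for $\Phi_s$, started from $w_s$ with $W_0=\{0\}$. Let $v_{s+1}:=V_s(w_{s+1})$. Then $w_s$ is reachable with $\ell_s-\ell_0$ solves.

**Theorem 4.2** *Let Assumptions 2.2 hold, let $n\ge1$, and let $s$ be the largest index with $\ell_s-\ell_0\le n$. Then*
$$\|w_s-u^*\|\le CD\,n^{-\beta}.$$
*In particular, the bound does not depend on $R$.*

PROOF. For any stage $s$, define

$$T_s(u,v):=\tfrac12\|u-u^*\|^2+B(v)+\tfrac{\lambda_s}2\|u-v\|_0^2,$$

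and put $S_s:=T_s(w_s,v_s)$, $\delta_s:=\|p_s-p^*\|_0^2/\lambda_s$ and $\eta_s:=\eta(\kappa\lambda_s)$. In both cases of the definition of $p_s$, Lemma 3.2 with $\Lambda=\kappa\lambda_s$ gives

$$\delta_s\le2\kappa(S_s+\eta_s).\tag{4.3}$$

The equation $\langle u^*,h\rangle=(g-p^*,h)$, valid for $h\in H$, yields the identity

$$\mathcal L_s(u,v)-\phi(u^*)=T_s(u,v)+(p_s-p^*,u-v).$$

By Young's inequality, the last term has modulus at most $\delta_s+\frac12T_s(u,v)$.

We have $\min\Phi_s\le\mathcal L_s(u^*,u^*)=\phi(u^*)$ and $\Phi_s(w_s)\le\mathcal L_s(w_s,v_s)$. Lemma 3.1 states that $\Phi_s(w_{s+1})\le(1-\kappa)\min\Phi_s+\kappa\Phi_s(w_s)$. Consequently,

$$\mathcal L_s(w_{s+1},v_{s+1})-\phi(u^*)\le\kappa\big(\mathcal L_s(w_s,v_s)-\phi(u^*)\big),$$

and the identity gives

$$\tfrac12T_s(w_{s+1},v_{s+1})-\delta_s\le\kappa\big(\tfrac32S_s+\delta_s\big).$$

Using (4.2) and (4.3), we obtain

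$$S_{s+1}\le16(3\kappa S_s+4\delta_s)\le176\,\kappa\,(S_s+\eta_s)\le2^{-2\beta-1}(S_s+\eta_s).$$

Therefore $S_{s+1}/\eta_{s+1}\le\frac12(S_s/\eta_s+1)$, whence $S_s\le2^{-2\beta s}\max\{S_0,\eta_0\}$. Here $S_0=\phi(0)-\phi(u^*)$, so $S_s\le CD^2\ell_s^{-2\beta}$ by (4.1). The index in the theorem satisfies $\ell_s>n/2$, and $\|w_s-u^*\|^2\le2S_s$. ∎

**Remark 4.1** Let $R=\infty$. Both proofs remain valid when $H$ is replaced by a conforming finite element subspace, with exact integration, and $u^*$ by the Galerkin solution. The discrete eigenvalues dominate the $\mu_j$, so the constants are mesh independent.

## 5 Lower estimates

### 5.1 A slowly converging Krylov sequence

In Subsections 5.1 and 5.2 we take $k\equiv1$ and

$$\Omega=\Omega_d:=\prod_{l=1}^d\big(0,\theta^{-(l-1)/2}\big),\qquad\theta:=2^{1/d}.$$

Note that $|\Omega_d|\le1$. The side lengths exclude multiple eigenvalues, from which a Krylov method would profit. The positive constants $c,C$ now depend only on $d$ and, in Subsection 5.2, on $\gamma$.

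The Dirichlet eigenfunctions are $\prod_l\sin(\pi\nu_l\theta^{(l-1)/2}x_l)$, with positive integers $\nu_l$. They have maximum norm $1$ and squared $L^2$ norm $2^{-d}|\Omega_d|$. Their eigenvalues are $\omega^2=\pi^2\sum_l\theta^{l-1}\nu_l^2$, and we call the numbers $\omega>0$ *frequencies*.

**Lemma 5.1**

(a) *Frequencies belonging to different $\nu$ satisfy $|\omega-\omega'|\ge c\max\{\omega,\omega'\}^{1-2d}$.*

(b) *For $t\ge10d$, the interval $[t,t+\pi]$ contains at least $(t/(20d))^{d-1}$ frequencies.*

PROOF. (a) Let $\bar\omega:=\max\{\omega,\omega'\}$. The number $\zeta:=(\omega^2-\omega'^2)/\pi^2$ is a combination of $1,\theta,\dots,\theta^{d-1}$ with integer coefficients of modulus at most $\bar\omega^2$, not all zero. Since $X^d-2$ is irreducible, $\zeta$ is a nonzero algebraic integer. The product of its images under the $d$ embeddings of $\mathbf Q(\theta)$ therefore has modulus at least $1$. Each image has modulus at most $2d\bar\omega^2$. Hence $|\zeta|\ge(2d\bar\omega^2)^{1-d}$, and (a) follows.

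(b) Fix $\nu_2,\dots,\nu_d\le t/(10d)$. For $\nu_1=1$ the frequency is below $t$. As $\nu_1$ increases, the frequency tends to infinity in increments of at most $\pi$, so it visits $[t,t+\pi]$. By (a), the $\lfloor t/(10d)\rfloor^{d-1}$ choices give different frequencies. ∎

For given $n$, set

$$\lambda:=(20d)^2n^{2+2/d},\qquad Z:=\{\tfrac14,\tfrac13,\tfrac12,1,2,\dots,n\}.\tag{5.1}$$

**Lemma 5.2** *For all sufficiently large $n$ there are distinct frequencies $\omega_i\le5\sqrt\lambda$, $i\in Z$, such that the numbers $z_i:=\sqrt\lambda/\omega_i$ satisfy*

$$\frac i2\le z_i\le i,\qquad\Pi_i:=\prod_{j\in Z\setminus\{i\}}\Big|1-\frac{z_i^2}{z_j^2}\Big|\ge c\,i^6 .$$

PROOF. *Selection.* Consider the intervals $I_i:=[\sqrt\lambda/i,\sqrt\lambda/i+\pi]$, and put $t_0:=20d\,n^{1/d}$. Their left endpoints are at least $t_0$ and are at least $t_0/n$ apart. Each interval thus meets at most

$$\frac{2\pi n}{t_0}=\frac{2\pi}{20d}\Big(\frac{t_0}{20d}\Big)^{d-1}$$

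others. By Lemma 5.1 (b), this is less than the number of frequencies that it contains. We can therefore choose distinct $\omega_i\in I_i$ one after another. Clearly $\omega_i\le5\sqrt\lambda$.

With $\varepsilon:=\pi/\sqrt\lambda$ we have

$$z_i=i\,e^{-\alpha_i},\qquad0\le\alpha_i\le\varepsilon i\le\pi/20 .$$

In particular, $i/2\le z_i\le i$.

*The unperturbed product.* Let $\Pi_i^0:=\prod_{j\in Z\setminus\{i\}}|1-i^2/j^2|$. For integer $i$,

$$\Pi_i^0=(4i^2-1)(9i^2-1)(16i^2-1)\,\frac{(n+i)!\,(n-i)!}{2\,(n!)^2},$$

and

$$\frac{(n+i)!\,(n-i)!}{(n!)^2}=\prod_{l=1}^i\Big(1+\frac{i}{n-i+l}\Big)\ge\Big(1+\frac in\Big)^i\ge2^{i^2/n}.$$

For the three fractional values of $i$, use $\prod_{j=1}^n(1-i^2/j^2)\ge\sin(\pi i)/(\pi i)$. In all cases,

$$\Pi_i^0\ge c\,i^6\,2^{i^2/n}.\tag{5.2}$$

*The perturbation.* For $j\ne i$ let $Q_{ij}:=|1-z_i^2/z_j^2|\,/\,|1-i^2/j^2|$. Since $|e^x-1|\le2|x|$ for $|x|\le1$,

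$$|Q_{ij}-1|\le\frac{i^2\,|e^{2(\alpha_j-\alpha_i)}-1|}{|j^2-i^2|}\le\frac{4\varepsilon i^2}{|j-i|}.$$

If $|j-i|\ge8\varepsilon i^2$, this implies $\log Q_{ij}\ge-8\varepsilon i^2/|j-i|$. The points of $Z$ are at least $1/12$ apart, so these logarithms add up to at least $-C\varepsilon i^2\log n$.

At most $192\,\varepsilon i^2$ indices satisfy $0<|j-i|<8\varepsilon i^2$. For each of them, Lemma 5.1 (a) gives

$$\Big|1-\frac{z_i^2}{z_j^2}\Big|\ge\frac{|\omega_i-\omega_j|}{\omega_i}\ge c\lambda^{-d},$$

while $|1-i^2/j^2|\le16n^2$. Thus $\log Q_{ij}\ge-C\log n$ for these indices. Altogether,

$$\Pi_i\ge\Pi_i^0\exp(-C\varepsilon i^2\log n).$$

Since $\varepsilon n\log n=O(n^{-1/d}\log n)\to0$, the factor $2^{i^2/n}$ in (5.2) absorbs this loss for large $n$, uniformly in $i$. ∎

Let $\varphi_i$ be the eigenfunction with frequency $\omega_i$, and let $X:=\mathrm{span}\{\varphi_i:i\in Z\}$. Define

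$$w:=\sum_{i\in Z}a_i\varphi_i,\qquad a_i:=\frac1{31\,i^2},\qquad f:=-\Delta w+\lambda w .$$

Since $\sum a_i<1$, we have $\|w\|_\infty\le1$ and $\|f\|_\infty\le26\lambda$. Put $\mathcal K_j:=\mathrm{span}\{f,Gf,\dots,G^jf\}\subset X$.

**Proposition 5.1** *For all sufficiently large $n$, every $v\in\mathcal K_n$ satisfies $\|w-v\|\ge c\sqrt\lambda$.*

PROOF. We have $\lambda G\varphi_i=z_i^2\varphi_i$ and $f=\lambda\sum a_i(1+z_i^2)z_i^{-2}\varphi_i$. Write $v=\lambda^{-1}Y(\lambda G)f$ with a polynomial $Y$ of degree at most $n$, and put $P(t):=t-(1+t)Y(t)$. Then $w-v=\sum a_iz_i^{-2}P(z_i^2)\varphi_i$, so

$$\|w-v\|^2=2^{-d}|\Omega_d|\,\lambda\sum_{i\in Z}a_i^2z_i^{-6}P(z_i^2)^2\ge c\lambda\sum_{i\in Z}i^{-10}P(z_i^2)^2.\tag{5.3}$$

The polynomial $P$ has degree at most $n+1$, and $P(-1)=-1$. Lagrange interpolation at the $n+3$ nodes $z_i^2$ gives

$$1\le\sum_{i\in Z}|P(z_i^2)|\prod_{j\ne i}\frac{1+z_j^2}{|z_j^2-z_i^2|}\le\prod_{j\in Z}(1+4j^{-2})\sum_{i\in Z}\frac{|P(z_i^2)|}{\Pi_i}.$$

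The product on the right is bounded independently of $n$. By Lemma 5.2 and the Cauchy–Schwarz inequality,

$$1\le C\sum_{i\in Z}i^{-6}|P(z_i^2)|\le C\Big(\sum_{i\in Z}i^{-2}\Big)^{1/2}\Big(\sum_{i\in Z}i^{-10}P(z_i^2)^2\Big)^{1/2}.$$

Together with (5.3), this proves the claim. ∎

### 5.2 Optimality of the order $\beta$

**Theorem 5.1** *Let $\Omega=\Omega_d$, $k\equiv1$ and $0<\gamma<1$. There are $c>0$ and $n_0$, depending only on $d$ and $\gamma$, such that the following statements hold for each $n\ge n_0$. In all of them $N(0)=0$ and $\|g\|_\infty\le1$, and the problem does not depend on the iteration.*

(a) *There is a problem satisfying Assumptions 2.1, with $c_q=1$ and finite $\rho$, for which every $u$ reachable with $n$ solves satisfies $\|u-u^*\|\ge c\,n^{-\beta}$.*

(b) *The same bound holds for a nonlocal reaction satisfying Assumptions 2.2 with $M=1$ and $R=\infty$.*

(c) *For each $K\ge1$ there is a problem satisfying Assumptions 2.1, with $c_q=1$ and $\rho=\infty$, such that $\|u-u^*\|\ge cK^{-1}n^{-\beta}$ whenever $u$ is reached with $n$ solves and all sampling points satisfy $\|v\|_\infty\le K\|u^*\|_\infty$.*

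(d) *There is a problem satisfying Assumptions 2.1, with $c_q=1$ and $\rho=\infty$, such that $\|u-u^*\|\ge c\,n^{-\beta-1/2}$ whenever $u$ is reached with $n$ solves, without resolvents, and all sampling points satisfy $\phi(v)\le\phi(0)$.*

PROOF. Take $\lambda,w,f$ from Subsection 5.1, and define $b>0$ by $\lambda(2b)^{1-\gamma}=1$. Then

$$\lambda\min\{t,2b\}\le t^\gamma\qquad(t\ge0).\tag{5.4}$$

For $K\ge1$ put $u^*:=bw/K$ and $g:=bf/K$. We have $\|u^*\|_0\le\|u^*\|_\infty\le b/K$, and $\|g\|_\infty\le13(2b)^\gamma\le1$ for large $n$. Each reaction below satisfies $N(u^*)=\lambda u^*$, so $u^*$ is indeed the solution.

Suppose that $N(v)$ is a nonnegative multiple of $v$ at every sampling point. Then operations 2 and 3 of Definition 2.1 only multiply their argument by a scalar. By induction, every function constructed with at most $j$ solves lies in $\mathcal K_j$. Proposition 5.1 then gives

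$$\|u-u^*\|\ge\frac{c\,b\sqrt\lambda}{K}=\frac c{2K}\,\lambda^{-\frac{1+\gamma}{2(1-\gamma)}}=\frac{c'}{K}\,n^{-\beta}.\tag{5.5}$$

It remains to verify this supposition in each case.

(a) Take $K=1$, $q(\xi)=\lambda\xi$ and $\rho=b$. Assumptions 2.1 hold by (5.4), and $N(v)=\lambda v$.

(b) Take $K=1$, and let $N$ be $\lambda$ times the projection of $L^2$ onto the ball $\|v\|_0\le b$. This is the gradient of the convex functional $J(v)=\lambda\int_0^{\|v\|_0}\min\{t,b\}\,dt$. It satisfies $\|N(u)-N(v)\|_0\le\lambda\min\{\|u-v\|_0,2b\}$, so (5.4) gives $M=1$. Each $N(v)$ is a nonnegative multiple of $v$.

(c) Take $q(\xi)=\lambda\max\{-b,\min\{\xi,b\}\}$, which is globally Hölder with constant $1$ by (5.4). Every admissible sampling point satisfies $\|v\|_\infty\le b$, and hence $N(v)=\lambda v$.

(d) Take $q$ as in (c) and $K=C_0\sqrt n$, with $C_0\ge2$ to be chosen. We claim that $v\in X$ and $\phi(v)\le\phi(0)$ imply $\|v\|_\infty\le b$.

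If not, the segment from $u^*$ to $v$ contains a point $y$ with $\|y\|_\infty=b$, and $\phi(y)\le\phi(0)$ by convexity. On the set $\|u\|_\infty\le b$ we have $\phi(u)-\phi(u^*)=\frac12\|u-u^*\|_\lambda^2$. Hence

$$\lambda\|y-u^*\|_0^2\le\|u^*\|_\lambda^2\le26\lambda\|u^*\|_0^2\le26\lambda b^2/K^2.$$

Every $h\in X$ satisfies $\|h\|_\infty\le C\sqrt n\,\|h\|_0$, by the Cauchy–Schwarz inequality for its $n+3$ coefficients. Thus $\|y-u^*\|_\infty\le\sqrt{26}\,Cb/C_0<b/2$ if $C_0$ is large enough. This contradicts $\|y\|_\infty=b$ and $\|u^*\|_\infty\le b/2$.

By the claim and induction on the operations, all constructed functions lie in $X$, and $N(v)=\lambda v$ at all sampling points. So (5.5) applies with $K=C_0\sqrt n$. ∎

Part (a), Proposition 2.1 and Theorem 4.2 give the exact order.

**Corollary 5.1** *Let $\mathcal P$ be the set of problems (1.1) on $\Omega_d$ with $k\equiv1$ and $\|g-q(\cdot,0)\|_0\le1$ that satisfy Assumptions 2.1 with the given $\gamma$, with $c_q=1$ and with some $\rho$. Then, for $n\ge n_0$,*

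$$c\,n^{-\beta}\le\sup_{\mathcal P}\ \inf\big\{\|u-u^*\|:\ u\in H\text{ is reachable with }n\text{ solves}\big\}\le C\,n^{-\beta}.$$

### 5.3 Optimality of the order $\beta-\frac12$ for plain gradients

We return to arbitrary $\Omega$ and $k$. The next result shows that, under Assumptions 2.2, the half order between Theorems 4.1 and 4.2 cannot be gained by a better choice of coefficients.

**Theorem 5.2** *For every sufficiently large $n$ there is a nonlocal reaction satisfying Assumptions 2.2, with $M=1$, $R=\infty$, $g=0$ and $\|N(0)\|_0\le1$, such that every gradient span iteration (2.3) satisfies*
$$\|u_n-u^*\|\ge c\,n^{-(\beta-1/2)}.$$
*Here $c>0$ depends only on $d,\gamma,c_2$.*

PROOF. Let $\psi_1,\psi_2,\dots$ be $L^2$-orthonormal eigenfunctions belonging to $\mu_1\le\mu_2\le\dots$, and let $X_j$ be the span of the first $j$ of them. Put

$$\sigma:=\sum_{l=1}^{2n}\mu_l,\qquad r:=(256\,n\sigma)^{-1/(1-\gamma)},\qquad a:=\tfrac12r^\gamma=128\,n\sigma r,$$

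$$A(u):=\max_{1\le l\le2n}\big\{(u,\psi_l)-3rl\big\},\qquad J(u):=a\min_{h\in L^2}\Big\{A(u+h)+\frac{\|h\|_0^2}{2r}\Big\}.$$

The function $A$ is convex and $1$-Lipschitz. By the properties of the Moreau envelope [2, Chapter 12], $J$ is convex with an $(a/r)$-Lipschitz gradient $N$, and the minimizing $h$ satisfies

$$N(u)=-ah/r\in a\,\partial A(u+h).$$

In particular, $\|h\|_0\le r$ and $\|N(u)\|_0\le a$, and $a\le1$ for large $n$. With $t=\|u-v\|_0$ we obtain $\|N(u)-N(v)\|_0\le a\min\{2,t/r\}\le t^\gamma$, so $M=1$.

Let $u\in X_j$ with $j<n$. At $u+h$, the term $l=j+1$ of the maximum is at least $-r-3r(j+1)$, whereas every later term is at most $r-3r(j+2)$. The later terms are thus inactive. Hence $N(u)\in X_{j+1}$ and $F(u)\in X_{j+1}$. By induction, $u_n\in X_n$.

To locate $u^*$, compare $\phi$ with $\bar\phi(u):=\frac12\|u\|^2+a\max_{l\le2n}(u,\psi_l)$. The minimizer of $\bar\phi$ is $\bar u=-(a/\sigma)\sum_{l\le2n}\psi_l$. Indeed, all terms of the maximum are active there, and

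$$\bar u+aG\Big(\sum_{l\le2n}\frac{\mu_l}\sigma\,\psi_l\Big)=0 .$$

Since $a(A-r/2)\le J\le aA$, we have $0\le\bar\phi-\phi\le8anr$. Therefore $\bar\phi(u^*)-\bar\phi(\bar u)\le8anr$, and strong convexity gives

$$\|u^*-\bar u\|^2\le16anr=\frac{a^2}{8\sigma}.$$

On the other hand,

$$\|u_n-\bar u\|^2\ge\frac{a^2}{\sigma^2}\sum_{l=n+1}^{2n}\mu_l\ge\frac{a^2}{2\sigma}.$$

The triangle inequality yields $\|u_n-u^*\|^2\ge a^2/(8\sigma)=8nr^{1+\gamma}$. By (2.1), $n\sigma\le c_2(2n)^{2+2/d}$, so the last expression is at least a constant times $n^{1-2\beta}$. ∎

### 5.4 Concluding remarks

The order $\gamma/(1+\gamma)$ of [9] can be raised to $\beta-\frac12$ with plain Sobolev gradients, and to $\beta$ with resolvents. Both orders are exact for globally Hölder reaction operators on $L^2$, the second on the box $\Omega_d$. On that box, $\beta$ is also exact for pointwise reactions under Assumptions 2.1.

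For the smaller class of pointwise and globally Hölder reactions, we have not determined the exact order. Our lower bounds for it restrict the sampling points. For gradient span iterations with nonincreasing energy on $\Omega_d$, Theorems 4.1 and 5.1 (d) place the optimal order between $\beta-\frac12$ and $\beta+\frac12$.

As usual in worst-case estimates, the examples depend on $n$, so they do not exclude faster convergence for an individual problem. Finally, we have counted linear solves in exact arithmetic. The storage of the gradients and the finite dimensional minimizations in (3.2) are additional costs.
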